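# The Measurement Cost of Honest Simultaneous Inference for Treatment Index Models in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial with $n$ patients and $p$ candidate covariates can seldom afford all $np$ measurements. We determine how many are needed for honest simultaneous inference on the average effect modification by each of $q$ binary markers. The main effect is arbitrary. The treatment effect is an unknown analytic function of an index of size $s$, which may contain interactions of any order. Outcomes and covariates are bounded, and the covariate law is otherwise restricted only by an overlap condition.

For a budget equal to $n_0$ complete records, the minimax width over all sequential measurement designs is, up to logarithmic factors,
$$
\frac1{\sqrt n}+\frac s{n_0}+\frac{\min\{1,(s^2q/p)^{1/4}\}}{\sqrt{n_0}} .
$$
This holds when $2\le s\le\min(n_0,p/10)$, $q\le p/2$ and $p$ exceeds a power of $\log n$. Root-$n$ inference thus takes about $sp/\sqrt n+\min(p,s\sqrt{pq})$ measurements per patient. Two rounds of measurement attain the rate, although our procedure does not run in polynomial time. For indices without interactions, the rate remains sharp when $q\le p/n$ or $s$ is polylogarithmic.

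## 1 Introduction

Precision medicine selects a treatment from a patient's own characteristics, and each characteristic has to be measured at some cost. Wu, Wang and Fu (2021) asked which of many variables deserve to be collected. They modeled the treatment effect as an unknown function of a sparse index and left the main effect unspecified. They then built simultaneous confidence intervals for a group of coefficients, such as those of a gene pathway. The intervals are honest, meaning that coverage holds uniformly over sparse models.

Their method requires every variable to be measured on every patient. The cost that motivates the question is therefore paid in full before the question is answered. This paper determines how much of that cost is unavoidable.

With complete data, debiasing is well understood in the linear model (Zhang and Zhang, 2014; van de Geer et al., 2014), where the optimal interval length is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017). Eftekhari, Banerjee and Ritov (2021) allow an unknown link under symmetric designs. Wang et al. (2019) construct intervals when covariates are missing completely at random. Covariates chosen by the analyst have been studied for prediction (Cesa-Bianchi, Shalev-Shwartz and Shamir, 2011; Murata and Suzuki, 2018), and for reducing the variance of an average treatment effect estimate (Husar and Volfovsky, 2026). These papers do not determine the budget required for simultaneous inference with an unknown link.

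The difficulty is that randomization balances the treatment but not the markers. A marker can appear to modify the treatment effect because it is associated with an unmeasured variable that does. An honest interval must exclude this for every sparse nonlinear function of the other covariates.

We work with bounded data, an analytic link and an overlap condition, and allow interactions in the index. In the parameter range given in the abstract, root-$n$ inference on $q$ binary markers needs
$$
m^*=\frac{sp}{\sqrt n}+\min\{p,\;s\sqrt{pq}\}\tag{1}
$$
measurements per patient, up to logarithmic factors. The first term pays for a pilot study of $s\sqrt n$ complete records. The second does not decrease with $n$. Even for one marker and bounded $s$, about $\sqrt p$ variables per patient must be measured in the worst case, and knowing the covariate law does not help. For a group, the requirement is the geometric mean of $p$ and $q$, multiplied by $s$. Above the threshold, by a logarithmic factor, a wild bootstrap is asymptotically exact when the noise is nondegenerate.

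Several ideas are borrowed. Weights that balance a class of regression errors come from Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). We make such weights cheap to evaluate by multiplicative updates (Freund and Schapire, 1997), in the spirit of Trevisan, Tulsiani and Vadhan (2009), and by sampling attributes as in Cesa-Bianchi et al. (2011). One lower bound hides a confounder, as Cai and Guo (2017) do. The other uses the local independence of expanding parity constraints (Grigoriev, 2001; Schoenebeck, 2008).

Section 2 describes the model and the design. Section 3 states the upper and lower bounds, and Section 4 discusses their limits. The supplement contains the regularity conditions and all proofs.

## 2 Methodology

### 2.1 A Semiparametric Framework with a Budget

Let $(x_i,A_i,Y_i)$, $i\le n$, be independent copies of $(x,A,Y)$, where $x\in[-1,1]^p$ and $A\sim\mathrm{Bernoulli}(1/2)$ is independent of $x$. Assume
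$$
Y=g(x)+(A-\tfrac12)\tau(x)+\epsilon,\qquad
\tau(x)=f\Big(\sum_l\beta_l\prod_{k\in I_l}x_k\Big),\qquad \sum_l|I_l|\le s,\tag{2}
$$
with $E(\epsilon\mid x,A)=0$. The functions $g$ and $f$, the nonempty sets $I_l$ and the coefficients are unknown.

When all $I_l$ are singletons, $\tau(x)=f(x^T\beta)$. We call this the *plain index model*. It is the model of Wu, Wang and Fu, whose data analysis also puts products of covariates in the index. Following Tian et al. (2014), let $\tilde Y=2(2A-1)Y$, so that $E(\tilde Y\mid x)=\tau(x)$.

Treatments and outcomes are observed at no cost. A *design* reads entries $x_{ik}$ one at a time. Each choice may depend on all earlier observations and on external randomness, and patients may be revisited. At most $nm$ entries are read, where $m\le p$. This is the cost of $n_0=nm/p$ complete records.

Let $\mathcal G\subseteq\{1,\dots,p\}$ have size $q$. For each $j\in\mathcal G$, fix a set $J_j$ of coordinates and a signed measure $\nu_j$ on their values. Define
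$$
D_jh(x)=\int h(t,x_{-J_j})\,\nu_j(dt),\qquad \psi_j=E\{D_j\tau(x)\}.
$$
The main example is the *marker contrast* for $x_j\in\{-1,1\}$,
$$
\psi_j=E\{\tau(1,x_{-j})-\tau(-1,x_{-j})\}.
$$
Marker contrasts vanish under the hypothesis $H_{0,\mathcal G}$ that $\tau$ does not depend on $x_{\mathcal G}$. In the plain index model with a strictly monotone link, $\psi_j=0$ exactly when $\beta_j=0$.

The overlap condition says that $\nu_j$ has a bounded density $w_j^*$ with respect to the conditional law of $x_{J_j}$. We assume no sparsity or smoothness of $w_j^*$.

### 2.2 The Pilot Phase

Write $L=\lceil\log(np)\rceil$ and
$$
\theta=\min\{1,(s^2q/p)^{1/4}\},\qquad r_n=\frac1{\sqrt n}+\frac s{n_0}+\frac\theta{\sqrt{n_0}} .
$$
Let $M$ be the constant in the regularity conditions. Lemma A1 supplies a finite set $\mathcal N$ of functions, each depending on at most $s$ coordinates, that approximates every $\tau$ in the model. Put $d=\max(\log|\mathcal N|,L)$.

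If $n_0<sL^5$, set $\hat\psi_j=0$. Otherwise let
$$
N=\lfloor n_0/L\rfloor,\quad \delta=(dL/N)^{1/2},\quad K=\lceil s/\theta^2\rceil,\quad R=\min(\sqrt K,1/\delta)/L,
$$
and measure two blocks of $N$ patients completely.

On the first block, compute the least squares estimator $\hat\tau\in\mathcal N$ for the response $\tilde Y$. Let $\mathcal H$ consist of the functions $\pm(h-\hat\tau)$, $h\in\mathcal N$, whose empirical mean square is at most $\delta^2/4$, together with $\pm\delta x_k$, $k\le p$.

Given a distribution $\pi$ on $\mathcal H$, a *random weight from $\pi$* is obtained by drawing $h_1,\dots,h_K$ independently from $\pi$ and setting
$$
F=\frac R{K\delta}\sum_{a=1}^Kh_a,\qquad w=\max\{-M,\min(M,F)\}.\tag{3}
$$
Evaluating $w$ takes at most $sK$ coordinates beyond those of $\hat\tau$.

For each $j$, pass through the second block, starting with $\pi_1$ uniform. At patient $t$, draw a random weight $w_t$ from $\pi_t$ and update
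$$
\gamma_t(h)=D_jh(x_t)-w_t(x_t)h(x_t),\qquad
\pi_{t+1}(h)\propto\pi_t(h)\exp\{\gamma_t(h)/(4M^2)\}.\tag{4}
$$
Let $w_j$ denote a fresh random weight from $\pi_t$, with $t$ uniform on $\{1,\dots,N\}$.

### 2.3 Inference on a Group of Variables

For each new patient $i$ and each $j$, draw an independent copy $w_{ij}$ of $w_j$. Measure only the coordinates needed to compute
$$
Z_{ij}=D_j\hat\tau(x_i)+w_{ij}(x_i)\{\tilde Y_i-\hat\tau(x_i)\}.
$$
There are at most $m_2=\min(p,2sqK)$ of them. Use $n_2=\min\{n-2N,\lfloor nm/(2m_2)\rfloor\}$ new patients, and let $\hat\psi_j$ be the average of the $Z_{ij}$. The total cost is at most $2nm/L+nm/2\le nm$ once $L\ge4$.

For the wild bootstrap, draw independent standard normal variables $\omega_i$. Let $c^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\max_{j\in\mathcal G}|n_2^{-1/2}\sum_i\omega_i(Z_{ij}-\hat\psi_j)|$.

## 3 Statistical Properties

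Conditions (A1)–(A3) in Section S1 require bounded data, bounded coefficients with an analytic link, and overlap. Constants $C$ depend only on $M$. All statements hold once $n$ exceeds a number depending only on $M$.

### 3.1 Theory for the Two-Phase Design

The first lemma shows that the random weights imitate $w_j^*$ against every plausible regression error, with essentially no larger second moment. Its expectations are conditional on the pilot phase.

**Lemma 1.** *Assume (A1)–(A3) and $n_0\ge sL^5$. With probability at least $1-1/(2n)$, for all $j\in\mathcal G$,*
$$
\max_{h\in\mathcal H}|E\{(w_j^*-w_j)h\}|\le CL\Big(\frac\delta{\sqrt K}+\delta^2\Big),\qquad Ew_j^2\le Ew_j^{*2}+\frac CL .
$$

**Theorem 1.** *Under (A1)–(A3),*
$$
P\Big(\max_{j\in\mathcal G}|\hat\psi_j-\psi_j|\le L^6r_n\Big)\ge1-\frac1n .
$$

For continuous covariates, the average derivative identity of Powell, Stock and Stoker (1989) transfers this bound to the index coefficients. Let $\varphi(t)=\frac34(1-t^2)$ and $J_j=\{1,j\}$. Let $\psi_j$ and $\psi_j'$ be the contrasts whose measures have Lebesgue densities $-\varphi(t_1)\varphi'(t_j)$ and $-\varphi'(t_1)\varphi(t_j)$ on $[-1,1]^2$.

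**Corollary 1.** *Assume (A1), (A2) and the plain index model with $\beta_1=1$ and $1\notin\mathcal G$. For each $j\in\mathcal G$, suppose that $|\psi_j'|\ge1/M$ and that, given the other covariates, $(x_1,x_j)$ has density at least $2/M$ on $[-1,1]^2$. Then a design with budget $nm$ gives $\max_{j\in\mathcal G}|\hat\beta_j-\beta_j|\le CL^6r_n$ with probability at least $1-2/n$.*

The rate $r_n$ is of order $n^{-1/2}$ exactly when $m$ is at least of order $m^*$. A further logarithmic factor gives asymptotically exact coverage.

**Theorem 2.** *Consider marker contrasts. Assume (A1)–(A3), $1/M\le\mathrm{Var}(\tilde Y\mid x)\le\sigma^2$ and $L^8m^*\le m\le p$. Then $n_2/n\to1$ and, uniformly over such laws,*
$$
\sup_{0<\alpha<1}\Big|P\Big(\sqrt{n_2}\max_{j\in\mathcal G}|\hat\psi_j-\psi_j|\le c^*_{1-\alpha}\Big)-(1-\alpha)\Big|\to0 .
$$
*With probability tending to one, the variances conditional on the pilot phase satisfy, for all $j\in\mathcal G$,*
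$$
\mathrm{Var}(Z_{ij})\le\mathrm{Var}(D_j\tau)+\sigma^2Ew_j^{*2}+o(1).\tag{5}
$$

*Remark 1.* If $\mathrm{Var}(\tilde Y\mid x)\equiv\sigma^2$, the main term in (5) is the variance of $D_j\tau+w_j^*(\tilde Y-\tau)$. This is the augmented weighting score of an oracle that measures everything and knows both $\tau$ and $w_j^*$. Relative to that oracle, the saving in measurements costs no asymptotic variance.

*Remark 2.* Analyticity enters only through the size of $\mathcal N$. For a bounded link with three bounded derivatives, the usual entropy bound gives $\log|\mathcal N|\le Csn^{1/6}L$. Theorems 1 and 2 then hold with $s$ replaced by $\lceil sn^{1/6}\rceil$.

### 3.2 Theory for Arbitrary Designs

**Theorem 3.** *Consider marker contrasts and the laws satisfying (A1)–(A3). Suppose $q\le p/2$, $2\le s\le\min(n_0,p/10)$ and $p\ge L^6$.*

*(a) For every design with budget $nm$ and every test $\phi$,*
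$$
\sup_{H_{0,\mathcal G}}P(\phi=1)+\sup_{\max_j|\psi_j|\ge L^{-6}r_n}P(\phi=0)\ge\frac34 .
$$

*(b) Within the plain index model, the same holds with $r_n$ replaced by*
$$
\frac1{\sqrt n}+\frac s{n_0}+\frac{(s_1q/p)^{1/4}}{\sqrt{n_0}},\qquad s_1=\min\{s,(p/q)^{1/3}\}.
$$

*Remark 3.* Suppose simultaneous intervals had uniform coverage $0.9$ and were all shorter than $L^{-6}r_n$ with probability $0.9$ under every law. Rejecting when some interval misses zero would contradict (a). Together with Theorem 1, this identifies $r_n$ as both the minimax width and the minimax separation for testing $H_{0,\mathcal G}$, up to logarithmic factors.

*Remark 4.* If $q\le p/n$, then $\theta/\sqrt{n_0}\le s/n_0+n^{-1/2}$. Part (b) therefore matches Theorem 1 in the plain index model when $q\le p/n$. It also matches for all $q\le p/2$ when $s$ is polylogarithmic.

*Remark 5.* The proof of the third term uses the same covariate law under both hypotheses. That term therefore remains even if the covariate law is known.

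*Remark 6.* A pilot phase is necessary. Suppose $q\le p/2$, $n_0\ge1$, and the entries to be read depend only on the treatments, outcomes, markers in $\mathcal G$ and external randomness. Then the separation is at least of order $n_0^{-1/2}$; see Section S4.4.

## 4 Discussions

Three limitations remain. First, the procedure needs a known bound $s$ and enumerates a set of size $\exp\{O(sL^2)\}$. We do not know whether its rate can be attained in polynomial time. Second, for large groups in the plain index model, the powers of $s$ in the upper and lower bounds differ. Third, the lower bound for the group term uses a weak latent factor spread over many covariates. It does not apply when the covariance matrix is required to have bounded spectrum, and smaller budgets may then suffice.

## References

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80.

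Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. *J. Mach. Learn. Res.* 12.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *J. Mach. Learn. Res.* 22.

Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.* 259.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

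Husar, K. and Volfovsky, A. (2026). DARTS: targeting prognostic covariates in budget-constrained sequential experiments. arXiv:2605.06608.

Murata, T. and Suzuki, T. (2018). Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765.

Powell, J., Stock, J. and Stoker, T. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

Tian, L., Alizadeh, A., Gentles, A. and Tibshirani, R. (2014). A simple method for estimating interactions between a treatment and a large number of covariates. *J. Amer. Statist. Assoc.* 109.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

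Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* 174.

Wu, Y., Wang, L. and Fu, H. (2021). Model-assisted uniformly honest inference for optimal treatment regimes in high dimension. arXiv:2105.04099.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

# Supplementary Material

## S1 Regularity Conditions

Fix a known constant $M\ge4$ and an integer $1\le s\le p$.

**(A1)** $x\in[-1,1]^p$ and $|\tilde Y|\le M$.

**(A2)** Model (2) holds with $|\beta_l|\le M$, and $|f^{(r)}(t)|\le r!\,M^{r+1}$ for all $r\ge0$ and $|t|\le\sum_l|\beta_l|$.

**(A3)** For $j\in\mathcal G$, the measure $\nu_j$ has a density $w_j^*$ with respect to the law of $x_{J_j}$ given $x_{-J_j}$, and $|w_j^*|\le M$.

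For marker contrasts, (A3) means $P(x_j=\pm1\mid x_{-j})\ge1/M$. Write $\|h\|^2=Eh(x)^2$. Since $D_jh=E(w_j^*h\mid x_{-J_j})$,
$$
ED_jh=E(w_j^*h),\qquad\|D_jh\|\le M\|h\|,\qquad|D_jh|\le M\sup|h|.\tag{S1}
$$

## S2 Some Useful Lemmas

**Lemma A1.** *There is a set $\mathcal N$ of functions bounded by $M$, each depending on at most $s$ coordinates, with $\log|\mathcal N|\le CsL^2$, such that every $\tau$ satisfying (A2) is uniformly within $\eta=1/(L\sqrt n)$ of some $\tau^\circ\in\mathcal N$.*

*Proof.* There are at most $e^{CsL}$ choices of the sets $I_l$. Round the coefficients toward zero on a grid of spacing $\eta/(Cs)$, which gives at most $e^{CsL}$ choices. Divide $[-Ms,Ms]$ into $O(s)$ intervals of length $1/(2M)$. On each, replace $f$ by its Taylor polynomial of degree $O(L)$ at the endpoint nearest zero. By (A2), the remainder decreases geometrically. Each scaled coefficient $f^{(r)}/(r!M^r)$ lies in $[-M,M]$ and needs $O(L)$ binary digits. Finally, truncate at $\pm M$. ∎

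**Lemma A2.** *Assume (A1), (A2) and $n_0\ge sL^5$. With probability at least $1-1/(4n)$, every $h\in\mathcal H$ has $\|h\|\le\delta$, and $\tau^\circ-\hat\tau\in\mathcal H$.*

*Proof.* Consider the variables $(\tilde Y-h)^2-(\tilde Y-\tau)^2$ and $(h-h')^2$ for $h,h'\in\mathcal N$. Each such $V$ is bounded and satisfies $EV^2\le CEV$. By Bernstein's inequality and a union bound, with the stated probability every empirical mean is within $EV/2+Cd/N$ of $EV$.

The first family gives $\|\hat\tau-\tau\|^2\le3\eta^2+Cd/N\le Cd/N$. The second then gives both claims, because $\delta^2=dL/N$ and $L$ is large. ∎

**Lemma A3.** *Let $L^4\le p_1\le p$ and $k_0=p_1/L^2$. For any index set of size at most $p_1^2$, there are sets $U_e\subseteq\{1,\dots,p_1\}$ with $|U_e|\le L$ whose symmetric differences satisfy*
$$
\Big|\mathop{\triangle}_{e\in\mathcal F}U_e\Big|\ge2|\mathcal F|\quad\text{whenever }|\mathcal F|\le k_0 .
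$$

*Proof.* For each $e$, draw $L$ independent uniform elements, and let $U_e$ contain those drawn an odd number of times. Fix $\mathcal F$ of size $t\le k_0$. Each of its $Lt$ draws repeats an earlier one with conditional probability at most $1/L$. More than $Lt/4$ repeats therefore occur with probability at most $2^{Lt}L^{-Lt/4}$. Otherwise at least $Lt/2\ge2t$ elements appear exactly once. There are at most $e^{2Lt}$ sets of size $t$, and $\sum_{t\ge1}(2e^2L^{-1/4})^{Lt}<1$ for large $L$. ∎

## S3 Proofs of Results in Section 3.1

When $n_0\ge sL^5$, Lemma A1 and the choice of $K$ give
$$
\delta^2\le CsL^4/n_0\le1,\qquad\delta^2/K\le CL^4\theta^2/n_0.\tag{S2}
$$

**Proof of Lemma 1.** Condition on the first block, on the event of Lemma A2. Fix $j$ and omit it from the notation. Let $E_t$ denote expectation given the history before step $t$, and put $\lambda=1/(4M^2)$. By (S1),
$$
|\lambda\gamma_t(h)|\le1,\qquad E_t\gamma_t(h)^2\le4M^2\delta^2,\qquad
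a_t(h):=E_t\gamma_t(h)=E_t\{(w^*-w_t)h\}.
$$
Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to the normalizing constants in (4). For every $h\in\mathcal H$, this gives
$$
\sum_t\gamma_t(h)\le\frac{\log|\mathcal H|}\lambda+\sum_t\langle\pi_t,\gamma_t+\lambda\gamma_t^2\rangle .
$$
The summands on both sides are bounded by $C$ and have conditional second moments at most $C\delta^2$. By Freedman's inequality, each sum is within $C(\sqrt{N\delta^2d}+d)\le CN\delta^2$ of the sum of its conditional means. Since $\log(q|\mathcal H|)\le Cd$, this holds for all $h$ and $j$ with probability at least $1-1/(4n)$. Hence
$$
\max_{h\in\mathcal H}E\{(w^*-w)h\}=\max_{h\in\mathcal H}\frac1N\sum_ta_t(h)\le\frac1N\sum_t\langle\pi_t,a_t\rangle+C\delta^2.\tag{S3}
$$

Let $F_t$ be the untruncated function in (3) at step $t$, and let $\bar F_t=(R/\delta)\sum_h\pi_t(h)h$. Then $E_t(F_t-\bar F_t)^2\le R^2/K$. The value $w_t$ is the projection of $F_t$ onto an interval containing $w^*$, so pointwise
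$$
F_t(w^*-w_t)\le w_t(w^*-w_t)\le\tfrac12(w^{*2}-w_t^2).
$$
It follows that
$$
\frac R\delta\langle\pi_t,a_t\rangle=E_t\{\bar F_t(w^*-w_t)\}\le\tfrac12(Ew^{*2}-E_tw_t^2)+\frac{2MR}{\sqrt K}.
$$
Insert this into (S3). Since $\mathcal H$ is symmetric,
$$
0\le\max_{h\in\mathcal H}|E\{(w^*-w)h\}|\le\frac\delta{2R}(Ew^{*2}-Ew^2)+\frac{2M\delta}{\sqrt K}+C\delta^2 .
$$
The first claim follows from $1/R\le L(K^{-1/2}+\delta)$. Nonnegativity of the right side gives $Ew^2\le Ew^{*2}+CR(K^{-1/2}+\delta)\le Ew^{*2}+C/L$. ∎

**Proof of Theorem 1.** If $n_0<sL^5$, then $|\psi_j|\le M^2\le L^6r_n$. Otherwise condition on the pilot phase, on the event constructed in the last proof. By (S1),
$$
EZ_{ij}-\psi_j=-E\{(w_j^*-w_j)(\tau-\hat\tau)\}.
$$
Replace $\tau$ by $\tau^\circ$ and apply Lemma 1 and (S2) to obtain
$$
|EZ_{ij}-\psi_j|\le C\Big(\frac{L^3\theta}{\sqrt{n_0}}+\frac{L^5s}{n_0}+\frac1{L\sqrt n}\Big).\tag{S4}
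$$
The $Z_{ij}$ are bounded by $3M^2$ and independent over $i$. By Hoeffding's inequality, $\max_j|\hat\psi_j-EZ_{ij}|\le C(L/n_2)^{1/2}$ with probability at least $1-1/(2n)$. Finally, $m_2\le4p\theta^2$, so $1/n_2\le C(1/n+\theta^2/n_0)$. ∎

**Proof of Corollary 1.** Both families of contrasts satisfy (A3). Since $\varphi(\pm1)=0$, integration by parts gives $\psi_j=\beta_j\psi_j'$. Apply Theorem 1 to each family with half the budget, and truncate $\hat\psi_j/\hat\psi_j'$ to $[-M,M]$. If both errors are below $1/(2M)$, the error of the ratio is at most $C$ times their sum. Otherwise $L^6r_n\ge1/C$, and truncation gives the bound. ∎

**Proof of Theorem 2.** The budget condition implies
$$
n_0\ge L^8(s\sqrt n+n\theta^2),\qquad n\ge L^{16},\qquad K\ge L^8,\qquad n_2=n-2N.
$$
Condition on the pilot phase as above. By (S4), $\sqrt{n_2}\max_j|EZ_{ij}-\psi_j|\le C/L$.

Lemma 1 with $h=\delta x_j$ gives $|2-E(w_jx_j)|\le CL(K^{-1/2}+\delta)\to0$. Thus $Ew_j^2\ge1$ and $\mathrm{Var}(Z_{ij})\ge1/M$.

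We use Proposition 2.1 and Corollary 4.2 of Chernozhukov, Chetverikov and Kato (2017). They apply to independent vectors in $\mathbb R^q$ with bounded coordinates and variances bounded below. Uniformly over rectangles, the law of the centered normalized sum is within $C\{\log^7(qn_2)/n_2\}^{1/6}$ of the Gaussian law with the same covariance. With probability at least $1-1/n_2$, so is the multiplier bootstrap law.

By Nazarov's inequality, also stated there, moving the faces of a rectangle by $C/L$ changes its Gaussian probability by $O(L^{-1/2})$. The distribution functions of the maximal error and of its bootstrap version are therefore uniformly close to the same continuous distribution function. This proves the coverage claim.

For (5), the difference between $Z_{ij}$ and $D_j\tau(x_i)+w_{ij}(x_i)\{\tilde Y_i-\tau(x_i)\}$ has $L_2$ norm at most $2M\|\hat\tau-\tau\|\to0$. The latter variable has variance $\mathrm{Var}(D_j\tau)+E\{w_j^2\mathrm{Var}(\tilde Y\mid x)\}$. Now apply Lemma 1. ∎

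## S4 Proofs of Results in Section 3.2

In every construction, the covariates are signs and $Y=(A-\frac12)y$, where $y$ is a sign with $E(y\mid x)=\tau(x)$ and $A$ is independent of $(x,y)$. Thus $\tilde Y=y$.

The *transcript* consists of the design's random seed and everything revealed to it. For each term of the rate, we give null and alternative mixtures whose transcript laws are within $1/4$ in total variation, with separation at least $3L^{-6}$ times that term. Choosing the largest term proves Theorem 3.

Revealing extra information can only increase total variation. Each query is determined by the past. Given the transcript, the patients therefore remain independent, each with the conditional law given that patient's revealed values. Consequently, a one-patient likelihood ratio $1+h$ yields the transcript likelihood ratio
$$
\prod_i\{1+E(h\mid\text{revealed values of patient }i)\},\tag{S5}
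$$
where the expectation is under the reference law.

### S4.1 The Term $n^{-1/2}$

Fix $j\in\mathcal G$ and take uniform covariates. Compare $\tau=0$ with $\tau=x_j/(4\sqrt n)$. Even with complete data, the chi-square divergence is at most $e^{1/16}-1$. The total variation is therefore below $1/4$.

### S4.2 The Term $s/n_0$

Fix $j\in\mathcal G$, and let $p'=p-q\ge p/2$. For a nonempty set $S$ outside $\mathcal G$, write $\chi_S=\prod_{k\in S}x_k$.

Under $Q_S$, the vector $x_{-j}$ is uniform. Given $x_{-j}$, the signs $x_j$ and $y$ are independent with mean $a\chi_S$. Then $H_{0,\mathcal G}$ holds, and
$$
\tau=a\cos\Big\{\frac\pi2\Big(|S|-\sum_{k\in S}x_k\Big)\Big\}
$$
is a plain index function satisfying (A2).

Under $Q$, the vector $x$ is uniform and $\tau=a^2x_j$, so $\psi_j=2a^2$. The pair $(x_{\mathcal G},y)$ has the same law under $Q$ and $Q_S$, and we reveal it for all patients. Moreover,
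$$
\frac{dQ_S}{dQ}=1+\zeta\chi_S,\qquad\zeta=\frac{a(x_j+y)}{1+a^2x_jy},\qquad|\zeta|\le2a .
$$

If $s<2L$, take $a^2=1/(200n_0)$. Choose a column $k\notin\mathcal G$ that is read at most $2n_0$ times in $Q$-expectation. The Kullback–Leibler divergence from $Q$ to $Q_{\{k\}}$ on transcripts is at most $8n_0a^2=1/25$. Pinsker's inequality finishes this case.

If $s\ge2L$, take $a^2=s/(200n_0)$ and let $S$ be a uniform $s$-subset. When a patient is about to receive more than $p'/2$ queries, reveal that patient's whole record. There are at most $4n_0$ such *completions*.

By (S5), the likelihood ratio $\Lambda_S$ gains a factor $1+\zeta_i\chi_S(x_i)$ when all of $S$ becomes visible for patient $i$. Let $\Lambda_S^*$ keep only the factors that arrive at completions, and stop it once it exceeds $2^{s/4}$. It is a mean-one $Q$-martingale bounded by $2^{1+s/4}$.

Consider a completion, and let $O$ be the set previously read for that patient. The increments for $S$ and $S'$ are conditionally uncorrelated unless $S\setminus O=S'\setminus O$. Since $|O|\le p'/2$ and $s\le p'/5$, independent subsets satisfy this equality with probability at most $\binom{\lfloor p'/2\rfloor}s/\binom{p'}s\le2^{-s}$. Hence
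$$
E_Q(E_S\Lambda_S^*-1)^2\le4n_0\cdot4a^2\cdot2^{s/2}\cdot2^{-s}\to0 .
$$

We have $\Lambda_S=\Lambda_S^*$ unless the martingale is stopped or $S$ becomes visible in an uncompleted record. Under the law $\Lambda_S^*\,dQ$, the first event has probability at most
$$
2^{-s/4}E_Q\Lambda_S^{*2}\le2^{-s/4}e^{16n_0a^2}\to0.
$$
Averaged over $S$, the second has probability at most $2^{1+s/4}\,n\,2^{-s}\to0$. The total variation between $Q$ and $E_SQ_S$ on transcripts therefore tends to zero.

### S4.3 The Group Term

**Step 1: Parameters.** Let $q_1=\min(q,\lfloor p/L^6\rfloor)$ and $p_1=\lfloor p/(4q_1)\rfloor$. Then
$$
p_1\ge L^6/5,\qquad p/(8q_1)\le p_1\le pL^6/q.
$$
We choose integers $b$ and $\Delta$ in one of two ways.

* *Case I*, for part (a) with $s\ge L^2$: take $b=\Delta=\lfloor\min(s,\sqrt{p_1})/L^2\rfloor$. We may assume $s^2\le n_0$, since otherwise $s/n_0$ dominates the group term.
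* *Case II*, for part (b) and for part (a) with $s<L^2$: take $\Delta=1$ and $b=\min(s-1,\lfloor p_1^{1/3}\rfloor)$.

In both cases $\Delta\le b$, $b^3\le p_1\Delta$ and $b\Delta\le n_0$. Put
$$
a^2=\frac\Delta{bn_0L^6},\qquad\rho^4=\frac1{16p_1b\Delta},\qquad T=\Big\lceil\frac{bn_0L^3}\Delta\Big\rceil,\qquad B=\frac{10nm}{q_1}\le80n_0p_1 .
$$
These choices give
$$
\Delta\rho\le b\rho\le\tfrac12,\qquad ba\le L^{-3},\qquad a^2T\le2L^{-3},\qquad b^2a^2\rho^4B\le5L^{-6}.\tag{S6}
$$

**Step 2: The covariate law and the hypotheses.** Attach disjoint, independent *modules* of covariates outside $\mathcal G$ to $q_1$ of the markers. All remaining covariates are independent uniform signs.

The module of marker $j$ has $p_1$ independent uniform *keys* $u_k$ and $p_1$ *outputs* $v_l$. It also has an unobserved uniform sign $H$, independent of the keys. Each output carries $\Delta$ *features*. For a feature $e$ on output $l(e)$, define
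$$
\kappa_e=\prod_{k\in U_e}u_k,\qquad\chi_e=v_{l(e)}\kappa_e .
$$
The sets $U_e$ come from Lemma A3 in Case I and are empty in Case II. Given $H$ and the keys, the marker and the outputs are independent signs with
$$
E(x_j\mid H,u)=H/2,\qquad E(v_l\mid H,u)=\rho H\sum_{e:\,l(e)=l}\kappa_e .
$$
In particular, (A3) holds.

Under $P_0$, let $\tau=0$. Choose a module $j$ that receives at most $nm/q_1$ queries in $P_0$-expectation. Halt the design just before it exceeds $B$ queries in that module. This happens with $P_0$-probability at most $0.1$, so it suffices to show that the total variation for the halted design tends to zero. Reveal $y$, $x_j$ and everything outside the module at the start.

For a uniformly random set $S$ of $b$ features in this module, let $P_S$ have the same covariate law and
$$
\tau_S=\sum_{e\in S}\tau_e,\qquad\tau_e=a(\chi_e-\rho x_j/2).
$$
Then $|\tau_S|\le2ba\le1/2$, and (A2) holds with the identity link. The index has size at most $b(L+1)+1\le s$ in Case I. In Case II it is a plain index of size $b+1\le s$. The separation is
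$$
|\psi_j|=ba\rho=\frac{(b\Delta/p_1)^{1/4}}{2L^3\sqrt{n_0}} .
$$
For part (a), $b\Delta/p_1\ge\theta^4/(4L^{10})$. For part (b), $b\Delta/p_1\ge s_1q/(4pL^6)$. Both give the required separation.

**Step 3: What a partial record reveals.** Let $k_1=\lfloor k_0/20\rfloor$, where $k_0=p_1/L^2$. When a patient is about to receive more than $k_1$ queries in the module, reveal all of that patient's keys and outputs. The number of these completions is at most $B/k_1\le CL^2n_0\le T$.

Consider Case I and a set $O$ of at most $k_1$ queried keys. Call a set $\mathcal F$ of features *determined* if $|\mathcal F|\le k_0/2$ and $\triangle_{e\in\mathcal F}U_e\subseteq O$. By Lemma A3, any set of at most $k_0$ features satisfying this inclusion has size at most $|O|/2$. The determined sets are therefore closed under symmetric difference.

Let $\mathrm{cl}(O)$ be their union. A uniformly random determined set contains each element of $\mathrm{cl}(O)$ with probability $1/2$. Hence $|\mathrm{cl}(O)|\le|O|$. Also, $\mathrm{cl}(O)$ increases with $O$.

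To *open* a feature $e$ is to reveal $\kappa_e$ and $v_{l(e)}$. Before answering a key query, open the features in the new closure one at a time. In Case II, open a feature when its output is queried. Each opening is determined by the past, and there are at most $B$ openings in total.

For an uncompleted patient, let $\mathcal E$ be the set of opened features and $z_l=\sum_{e\in\mathcal E,\,l(e)=l}\chi_e$. We claim that at every stage, for distinct $e,e'\notin\mathcal E$,
$$
\begin{aligned}
P(H\mid\text{revealed})&\propto(1+Hx_j/2)\prod_l(1+\rho Hz_l),\\
E(\chi_e\mid H,\text{revealed})&=\frac{\rho H}{1+\rho Hz_{l(e)}},\\
|E(\chi_e\chi_{e'}\mid H,\text{revealed})|&\le4\rho^2
\end{aligned}\tag{S7}
$$
under $P_0$. In Case II this is immediate from conditional independence.

In Case I, $\mathcal E\supseteq\mathrm{cl}(O)$ and $|\mathcal E|\le k_1$. Let $W$ be the set of revealed outputs, enlarged by $l(e)$ and $l(e')$, so that $|W|\le2k_1+2$. Given $H$ and all keys, $v_W$ has probability
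$$
2^{-|W|}\prod_{l\in W}\Big(1+\rho Hv_l\sum_{e'':\,l(e'')=l}\kappa_{e''}\Big).
$$
Multiply this by $1$, $\chi_e$ or $\chi_e\chi_{e'}$, expand, and average over the keys given $u_O$ and $(\kappa_{e''})_{e''\in\mathcal E}$.

Each term contains the product of the $\kappa$'s over a set $\mathcal F$ of at most $2k_1+4$ features. Its conditional mean is zero unless, for some $\mathcal F'\subseteq\mathcal E$, the product over $\mathcal F\triangle\mathcal F'$ involves only keys in $O$. In that event $\mathcal F\triangle\mathcal F'$ is determined, because $3k_1+4\le k_0/2$. Hence $\mathcal F\subseteq\mathcal E$.

Thus a term survives only if all its unopened features cancel. With multiplier $1$, the surviving terms give $\prod_l(1+\rho Hz_l)$. With multiplier $\chi_e$, the factor at $l(e)$ is replaced by $\rho H$. With multiplier $\chi_e\chi_{e'}$, two factors are replaced if $l(e)\ne l(e')$, and nothing survives otherwise. These expressions do not depend on the values of the added outputs, and $|\rho z_l|\le1/2$. This proves (S7).

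**Step 4: Increments.** For each patient, let $\mu_e=E_0(\tau_e\mid\text{revealed})$ and $\mu_S=\sum_{e\in S}\mu_e$. Initially $\mu_e=0$. Let $\xi_e$ and $\xi_S$ be their increments at one step.

An opening changes one $z_l$ by one, and changes the posterior log odds of $H$ by at most $C\rho$. By (S7):

* $|\xi_e|\le Ca$ when $e$ is opened or the record is completed;
* $|\xi_e|\le Ca\rho^2$ when another feature is opened;
* $\xi_e=0$ at all other steps;
* at a completion, the conditional covariance satisfies $|\mathrm{Cov}_0(\xi_e,\xi_{e'})|\le Ca^2\rho^2$ for $e\ne e'$.

By (S5), the likelihood ratio is $\Lambda_S=\prod_i(1+y_i\mu_{S,i})$. One step multiplies it by $1+y\xi_S/(1+y\mu_S)$, where $1+y\mu_S\ge1/2$. Let $\Lambda_S^*$ be $\Lambda_S$ stopped just before some $e\in S$ is opened for the $(T+1)$-th time, counting over all patients.

**Step 5: The stopped mixture.** While neither $\Lambda_S^*$ nor $\Lambda_{S'}^*$ has stopped, one step multiplies their product by a factor with conditional mean at most $1+4|\mathrm{Cov}_0(\xi_S,\xi_{S'})|$. Afterwards the conditional mean is one.

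Sum the absolute conditional covariances over the steps before stopping. By Step 4, a pair $e\in S$, $e'\in S'$ contributes at most $Ca^2(B\rho^4+T\rho^2)$ if $e\ne e'$, and at most $Ca^2(B\rho^4+T)$ if $e=e'$. By (S6), the total is at most $C(1+|S\cap S'|)/L^3$ on every path. Therefore
$$
E_0(\Lambda_S^*\Lambda_{S'}^*)\le\exp\{C(1+|S\cap S'|)/L^3\}.
$$
For independent $S$ and $S'$, the overlap is hypergeometric with mean $b^2/(p_1\Delta)\le1$. Thus $Ee^{t|S\cap S'|}\le\exp(e^t-1)$ for $t\ge0$, and
$$
E_0(E_S\Lambda_S^*-1)^2\to0.\tag{S8}
$$

**Step 6: Stopping is rare under the alternative.** Fix $e\in S$, and let $V=\log(\Lambda_S/\Lambda_{S\setminus e})$, stopped at the same time as $\Lambda_S^*$. One patient contributes
$$
\log(1+y\mu_{S\setminus e}+y\mu_e)-\log(1+y\mu_{S\setminus e}).
$$
Since $|\mu_e|\le2a$, each increment of $V$ is at most $2|\xi_e|+8a|\xi_{S\setminus e}|$ in absolute value.

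By Step 4, the increments have predictable bounds $c_t$. We may take $c_t=Ca$ at the at most $2T$ completions and openings of $e$. At the at most $bT$ openings of other members of $S$, we may take $c_t=C(a^2+a\rho^2)$. At all other openings, we may take $c_t=Ca\rho^2$. By (S6),
$$
\sum_tc_t^2\le C(a^2T+ba^4T+a^2\rho^4B)\le C/L^3 .
$$
Under $P_S$, the process $\exp(-V)$ is a martingale, so each increment of $V$ has conditional mean at most $c_t^2$. Azuma's inequality gives $P_S(V>1)\le\exp(-L^3/C)$. Changing measure at the stopping time,
$$
P_S(e\text{ causes the stop})\le3P_{S\setminus e}(e\text{ is opened more than }T\text{ times})+\exp(-L^3/C).
$$

On any path, at most $B/T$ features are opened more than $T$ times. If $e$ is a uniform member of the uniform set $S$, then given $S\setminus e$ it is uniform on the other $p_1\Delta-b+1$ features. Summing over $e\in S$ and averaging,
$$
E_SP_S(\text{stop})\le\frac{3b}{p_1\Delta-b+1}\cdot\frac BT+b\exp(-L^3/C)\le\frac C{L^3}.\tag{S9}
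$$

Finally, $\Lambda_S=\Lambda_S^*$ unless the process stops. By (S8) and (S9), the total variation between $P_0$ and $E_SP_S$ tends to zero for the halted design. This completes the proof of Theorem 3. ∎

### S4.4 Proof of Remark 6

Fix $j\in\mathcal G$ and $k\notin\mathcal G$. Let $x_{-j}$ be uniform and $E(x_j\mid x_{-j})=x_k/2$. Compare $\tau=ax_k$, which satisfies $H_{0,\mathcal G}$, with $\tau=ax_j/2$, for which $\psi_j=a$.

The law of $(x_{\mathcal G},y)$ is the same in both models and does not depend on $k$. We may therefore choose a column $k$ that is read at most $2n_0$ times in expectation. Each reading adds at most $Ca^2$ to the Kullback–Leibler divergence, and the other columns add nothing. Taking $a$ to be a small multiple of $n_0^{-1/2}$ proves the claim. ∎
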